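# The Price of Raw-Only Residuals Beyond Expert Views

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a black-box model often separates what an expert view provides from a residual, and then predicts from both. Shared Canonical Component Removal (SCCR) computes this residual from the raw embedding alone and bounds its linear correlation with the expert view. We determine how little an arbitrary nonlinear raw-only residual can share with that view while still supplying what it misses. For Gaussian views with canonical correlations $\rho_i$, recovering a fraction $g$ of the missing variance in every direction requires mutual information $(\psi(g)+o(1))\sqrt V$. Here $V=\sum_i(\rho_i^2-\rho_i^4/2)$ and $\psi$ is explicit. The optimal total variation from independence is $g-o(1)$. In contrast, the optimal maximal correlation is exponentially small in the mutual information between the views. A residual can therefore pass every correlation probe while remaining strongly dependent on the expert view. We also characterize exact recovery for arbitrary joint laws, and prove a square-root law for arbitrary bounded losses on finite memoryless sources with full support.

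## 1 Introduction

Clinicians often work from a summary of the raw data, such as a vessel mask or a list of psychiatric codes. When a model trained on the raw data predicts better, an auditor would like to isolate the additional signal. The natural object is a *residual*: a representation that does not repeat the expert view but can be combined with it for prediction. This raises a basic question: *How much must a residual share with the expert view in order to supply what that view misses?*

Tello Ayala et al. (2026) introduce SCCR for this audit. It deletes canonical directions whose correlation is at least $\tau$, and passes the residual and the expert embedding to a dual-branch head. They propose choosing the smallest $\tau$ at which this head matches the raw model. Their guarantee is linear, and they leave nonlinear removal as future work.

If the residual may read both views, the question is easy. For Gaussian views, the regression residual is independent of the expert view and loses nothing. SCCR instead computes its residual from the raw embedding alone, as do the private encoders of many shared/private models. We find the price of this restriction over all encoders. Our contributions are as follows.

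1. **Optimal dependence for Gaussian views.** For every canonical spectrum, we find the optimal mutual information and total variation to leading order (Theorem 4.1). Linear residuals share order $V$ nats, whereas the optimum is of order $\sqrt V$.
2. **The optimal nonlinear threshold.** We bound the exponent of the smallest achievable maximal correlation from both sides, and identify it for strongly shared views (Theorem 4.2).
3. **A general square-root law.** We characterize the price of exact recovery for any joint law, and its order for any bounded loss on finite memoryless sources with full support (Theorems 4.3 and 4.5).

## 2 Related Work

**Concept erasure and information removal.** LEACE gives optimal linear erasure (Belrose et al., 2023), and recent methods target nonlinear probes (Akbari et al., 2026; Simai et al., 2026). Calmon et al. (2017), Wang et al. (2019) and Chowdhury et al. (2025) study the limits of erasure. There, utility is measured from the edited representation alone. Our head also receives the expert view. Li and El Gamal (2018b) showed that a short secret key suffices to make maximal correlation small. Theorem 4.2 exposes a related weakness of this criterion.

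**Shared/private representations.** Domain Separation Networks and VCCA-private seek a private code computed from one view (Bousmalis et al., 2016; Wang et al., 2016). The functional representation lemma provides an independent complement for any pair, but that complement may depend on both views (Li and El Gamal, 2018a). Our lower bounds apply to every encoder that reads only one.

**Coding with side information.** A raw-only residual is a message to a decoder with side information (Slepian and Wolf, 1973; Wyner and Ziv, 1976). Classical binning makes its mutual information with the side information $o(n)$ over $n$ copies. The closest result is that of Hayashi and Tan (2017). They find the second-order leakage, including non-uniformity, of hashing to a prescribed length, and obtain an integrated Gaussian tail like our $\psi$. We place no restriction on length or uniformity, and we allow lossy recovery. Our constant $V$ is the channel dispersion (Polyanskiy et al., 2010).

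**Techniques.** Our upper bounds use random lists, as in random coding and contrastive learning (van den Oord et al., 2018). The list size depends on the source, as the rate does in He et al. (2009). The main converse combines the incremental channel of Guo et al. (2005) with a Neyman–Pearson bound. It is in the spirit of area theorems and threshold-width bounds for codes (Méasson et al., 2009; Tillich and Zémor, 2000).

## 3 Method

### 3.1 Setting

**Paired views.** Let $X$ be the raw embedding and $E$ the expert embedding, on standard Borel spaces, with $I_0=I(X;E)<\infty$. A *residual* is any random variable $Z$ generated from $X$, so that $Z$ and $E$ are conditionally independent given $X$. A *head* is a function of $(Z,E)$. We measure sharing by mutual information $I(Z;E)$ and by

$$
\operatorname{tv}(Z;E)=\|P_{ZE}-P_Z\otimes P_E\|_{\mathrm{TV}},\qquad
\operatorname{mc}(Z;E)=\sup_{f,f'}\operatorname{Corr}\big(f(Z),f'(E)\big).
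$$

The maximal correlation $\operatorname{mc}$ is the nonlinear version of the quantity SCCR thresholds. Its square bounds the $R^2$ of every probe that predicts a function of $E$ from $Z$.

Let $k=dP_{XE}/d(P_X\otimes P_E)$ and $\iota=\log k(X,E)$. Logarithms are natural. We write $c,C$ for positive absolute constants, and $C_g$ for constants depending only on $g$.

**Gaussian views.** In canonical coordinates,

$$
E_i=\rho_iX_i+\sigma_iN_i,\qquad \sigma_i^2=1-\rho_i^2,\qquad 0<\rho_i<1,\qquad i=1,\dots,d,
$$

where all $X_i,N_i$ are independent standard Gaussians. Uncorrelated raw directions can be appended to the residual for free, so we omit them. Put

$$
V_i=\rho_i^2-\tfrac12\rho_i^4,\qquad V=\sum_iV_i,\qquad I_0=-\sum_i\log\sigma_i .
$$

Then $V_i\le\frac12$ and $V\le\sum_i\rho_i^2\le\min(2V,2I_0)$.

A residual has *gain* $g\in(0,1)$ if

$$
\operatorname{mmse}(u^\top X\mid Z,E)\le(1-g)\operatorname{mmse}(u^\top X\mid E)\qquad\text{for every }u\in\mathbb R^d .
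$$

Let $\Lambda(g)$, $\delta(g)$ and $\tau(g)$ be the infima of $I(Z;E)$, $\operatorname{tv}(Z;E)$ and $\operatorname{mc}(Z;E)$ over residuals with gain $g$.

Finally, let $G_0$ be standard Gaussian, $Q(\theta)=\mathbb P(G_0>\theta)$, and

$$
\psi(g)=\mathbb E(G_0-\theta)_+=\int_\theta^\infty Q(u)\,du,\qquad \theta=Q^{-1}(g).
$$

The function $\psi$ is increasing and convex, since its derivative is the Mills ratio at $\theta$.

### 3.2 The decoy residual

First generate a size $M\in\{0,1,2,\dots\}$ from $X$. If $M=0$, output a blank. Otherwise draw $M-1$ independent *decoys* from $P_{X\mid M}$, insert $X$ at a uniformly random position, and output the list. Write $T_M=\log M$, with $T_M=+\infty$ when $M=0$, and $\lambda=-\log P_M(M)$.

**Lemma 3.1 (Decoy residual).** *For every $b>0$, this residual satisfies the following.*

*(a) $I(Z;E)\le\mathbb E(\iota-T_M)_++H(M)+\log2$.*

*(b) There are a head, allowed to abstain, and an event $B$ with $\mathbb P(B\mid X,E,M)\le e^{-b}$. Outside $B$, the head outputs $X$ or abstains, and it outputs $X$ whenever $M=1$ or $\iota\ge T_M+\lambda+b$.*

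*(c) If $M=m\ge1$ is constant, then $\operatorname{mc}(Z;E)\le m^{-1/2}$.*

**Proposition 3.2.** *Let $s^2=\operatorname{Var}\iota<\infty$ and $\epsilon\in(0,1)$. There is a residual from which a head recovers $X$ with probability at least $1-\epsilon$, and for which*

$$
\operatorname{mc}(Z;E)\le e^{-I_0/2+C_\epsilon(1+s)},\qquad I(Z;E)\le C_\epsilon(1+s).
$$

The proofs are in Appendix B.1.

## 4 Analysis

### 4.1 Linear Residuals and the Benefit of Nonlinear Removal

The Gaussian example of Tello Ayala et al. (2026) contains a strongly shared factor whose expert proxy has correlation $.7$. Table 1 considers $d$ independent copies of this factor. SCCR either removes them, leaving no gain, or keeps them intact. Allowing other linear maps and Gaussian noise changes little (Appendix A). Nonlinear removal changes the order of both quantities.

*Table 1: Sharing for $d$ factors with $\rho_i=.7$.*

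| Residual | Raw-only | Gain | $\operatorname{mc}(Z;E)$ | $I(Z;E)$ |
|---|---|---|---|---|
| Regression residual | no | $1$ | $0$ | $0$ |
| SCCR, $\tau\le.7$ | yes | $0$ | $0$ | $0$ |
| SCCR, $\tau>.7$ | yes | $1$ | $.7$ | $.337\,d$ |
| Best linear map with Gaussian noise | yes | $.9$ | $.681$ | $.312\,d$ |
| Best residual for each criterion | yes | $.9$ | $e^{-\Theta(d)}$ | $\approx.808\sqrt d$ |

### 4.2 Theoretical Properties

**Theorem 4.1 (The price of gain).** *Fix $g\in(0,1)$ and consider Gaussian views.*

*(a) As $V\to\infty$, uniformly over the dimension and the canonical correlations,*

$$
\Lambda(g)=\big(\psi(g)+o(1)\big)\sqrt V .
$$

*Moreover, every spectrum satisfies*

$$
c\,g^2\min(V,\sqrt V)\le\Lambda(g)\le C_g\min(V,\sqrt V).
$$

*(b) If $V\ge2$, then*

$$
g-CV^{-1/4}\log V\le\delta(g)\le g .
$$

The proof is in Appendices B.2–B.4. Part (b) rules out useful residuals that are nearly independent of the expert view. In total variation, no encoder does asymptotically better than revealing $X$ with probability $g$ and nothing otherwise. Part (a) shows that the unavoidable information is nevertheless only the square root of what linear residuals share.

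**Theorem 4.2 (The optimal nonlinear threshold).** *For Gaussian views with $I_0\ge1$,*

$$
\frac{I_0}2-C_g(1+\sqrt V)\le\log\frac1{\tau(g)}\le
\min\left\{C_g(I_0+\log d),\ \frac{I_0}2+C_g\,d\log\Big(2+\frac{I_0}d\Big)\right\}.
$$

*Hence $\log(1/\tau(g))=\Theta_g(I_0)$ when $I_0\to\infty$ and $I_0\ge\log d$. If $I_0/d\to\infty$, then $\log(1/\tau(g))=(\frac12+o(1))I_0$.*

The proof is in Appendix B.5. These results affect the rule of choosing the smallest threshold that matches the raw model. By Proposition 3.2, a nonlinear encoder matches any raw predictor, up to probability $\epsilon$, at threshold $e^{-I_0/2+C_\epsilon(1+s)}$. This holds whatever the label is. A small threshold therefore does not show that the predictive signal is unrelated to the expert view.

### 4.3 Beyond Gaussian Views

For arbitrary views, let $\Lambda^{\rm ex}(g)$ be the infimum of $I(Z;E)$ over residuals from which a head recovers $X$ exactly with probability at least $g$. Define

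$$
\Gamma(g)=\inf\big\{\mathbb E(\iota-T)_+:\ T\in[-\infty,\infty]\text{ is generated from }X,\ \ \mathbb P(\iota\ge T)\ge g\big\}.
$$

This quantity measures how well the raw embedding predicts the information density $\iota$.

**Theorem 4.3 (Arbitrary joint laws).** *If $b\ge1$ and $g+3e^{-b}\le1$, then*

$$
\Gamma(g-e^{-b})-b-1\le\Lambda^{\rm ex}(g)\le\Gamma(g+3e^{-b})+C\big(b+\log(1+I_0)\big).
$$

**Corollary 4.4.** *Take $n$ independent copies of a pair with $\mathbb E\iota^2<\infty$, and put $v=\mathbb E\operatorname{Var}(\iota\mid X)$. Fix $g\in(0,1)$. If $v>0$, then $\Lambda^{\rm ex}_n(g)=(\psi(g)+o(1))\sqrt{nv}$. If $v=0$, then $\Lambda^{\rm ex}_n(g)=O(\log n)$.*

The square root persists when the head only needs to predict labels. Let $(X,E)$ take finitely many values, with $P(x,e)>0$ for all $x,e$. Let $L(x,e,a)\in[0,1]$ be a loss with finitely many actions. A label is included by taking $L$ to be its conditional expected loss.

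For $n$ independent copies, the *risk* of a residual is the least value of $n^{-1}\sum_i\mathbb E L(X_i,E_i,a_i(Z,E^n))$ over heads. Let $\Lambda_n^L(R)$ be the infimum of $I(Z;E^n)$ over residuals with risk at most $R$. Put $R_{\rm full}=\mathbb E\min_aL(X,E,a)$. Let $R_{\rm ind}$ be the least risk for $n=1$ among residuals independent of $E$.

**Theorem 4.5 (Arbitrary losses).** *We have $\Lambda_n^L(R)=0$ for $R\ge R_{\rm ind}$, and $\Lambda_n^L(R)=\Theta(\sqrt n)$ for each fixed $R\in(R_{\rm full},R_{\rm ind})$.*

These three results are proved in Appendices B.6 and B.7.

## 5 Discussion and Conclusion

Nonlinear removal behaves very differently under different measures of sharing. For Gaussian views, a raw-only residual can be almost uncorrelated with every function of the expert view and lose almost nothing. Yet a residual with gain $g$ always admits a test that separates true pairs $(Z,E)$ from shuffled pairs with advantage $g-o(1)$. Such a test detects dependence that fixed probe targets miss, and Theorem 4.1 gives the least dependence an audit should expect.

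The price comes from variation in the expert embedding that the raw embedding does not determine. It also concerns residuals that serve many targets. A single binary prediction can always be sent with at most one bit of sharing.

Our results are population statements. The decoy list can be exponentially long, so it is not a practical encoder. We have not determined the exact exponent of $\tau(g)$ outside the strongly shared regime, or the exact constant in Theorem 4.5.

## A Linear residuals for the Gaussian example

Suppose $(Z,X)$ is jointly Gaussian. Then

$$
\operatorname{Cov}(X\mid Z,E)^{-1}=\operatorname{Cov}(X\mid Z)^{-1}+\operatorname{diag}(\rho_i^2/\sigma_i^2),
$$

with singular cases obtained as limits. Gain $g$ is therefore equivalent to

$$
\operatorname{Cov}(\mathbb E[X\mid Z])\succeq\operatorname{diag}(r_i),\qquad r_i=\frac{g}{g+(1-g)\sigma_i^2}\ge g .
$$

Both $\operatorname{mc}(Z;E)$ and $I(Z;E)$ increase with this covariance. Their optimal values are thus $\max_i\rho_i\sqrt{r_i}$ and $-\frac12\sum_i\log(1-\rho_i^2r_i)\ge gV/2$.

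## B Theory and proofs

**Facts used in the proofs.** The density of $P_{ZE}$ with respect to $P_Z\otimes P_E$ is

$$
F_z(e)=\int k(x,e)\,P_{X\mid Z=z}(dx).
$$

Put $\ell=\log F_Z(E)$, so that $I(Z;E)=\mathbb E\ell$. Changing measure gives $\mathbb P(\ell<-b)\le e^{-b}$, and hence $\mathbb E\ell_-\le1$. The same bounds hold for $\iota$.

For Gaussian views, direct calculation gives

$$
\iota=\mu(X)+\sum_ih_i,\qquad \mu(X)=I_0+\tfrac12\sum_i\rho_i^2(X_i^2-1),\qquad
h_i=\rho_i\sigma_iX_iN_i-\tfrac12\rho_i^2(N_i^2-1).
$$

We have $\mathbb E[h_i\mid X]=0$, $\mathbb Eh_i^2=V_i$ and $\mathbb Eh_i^4\le CV_i^2$. Also $\operatorname{Var}\mu(X)\le V$ and $\operatorname{Var}\iota=\sum_i\rho_i^2$. Since $V_i\le\frac12$, Lyapunov's theorem shows that

$$
G:=V^{-1/2}\sum_ih_i\ \Rightarrow\ G_0
$$

along every sequence of spectra with $V\to\infty$. All asymptotic Gaussian arguments use an arbitrary such sequence, which gives uniformity.

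### B.1 The decoy residual

*Proof of Lemma 3.1.* Given $M\ge1$, the entries $X^{(1)},\dots,X^{(M)}$ are i.i.d. from $P_{X\mid M}$, and the true position is uniform and independent of them. Thus $F_Z(e)=M^{-1}\sum_jk(X^{(j)},e)$.

Let $\bar k_m(e)=\int k(x,e)P_{X\mid M=m}(dx)$. Since $\sum_mP_M(m)\bar k_m=1$, we have $\bar k_M(E)\le e^\lambda$. When $M=0$, we have $F_Z=\bar k_0$.

For (a), apply Jensen's inequality to the decoys given $(X,E,M)$:

$$
I(Z;E)\le\mathbb E\log\big(e^{\iota-T_M}+e^\lambda\big)\le\log2+\mathbb E(\iota-T_M)_++\mathbb E\lambda .
$$

For (b), the head returns the only entry if $M=1$. Otherwise it returns the first entry with $k(X^{(j)},E)\ge Me^{\lambda+b}$, and abstains if there is none. Let $B$ be the event that some decoy passes this test. By Markov's inequality, each decoy passes with conditional probability at most $e^{-b}/M$.

For (c), write $\tilde f(x)=\mathbb E[f(E)\mid X=x]$. Then $\mathbb E[f(E)\mid Z]=m^{-1}\sum_j\tilde f(X^{(j)})$, whose variance is at most $\operatorname{Var}f(E)/m$. This is the averaging effect studied by Dembo et al. (2001). ∎

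*Proof of Proposition 3.2.* Take $a=\sqrt{2/\epsilon}$, $b=\log(2/\epsilon)$, and the constant size $m=\max\{1,\lfloor e^{I_0-as-b}\rfloor\}$. Then $\lambda=0$. Outside $B$, the head succeeds whenever $\iota\ge I_0-as$, which has probability at least $1-a^{-2}$. Since $\log m\ge I_0-as-b-\log2$, parts (a) and (c) give the stated bounds. ∎

### B.2 Upper bounds in Theorems 4.1 and 4.2

**Step 1: from recovery to gain.** Fix $u\ne0$, and let $\omega$ be $u^\top(X-\mathbb E[X\mid E])$ normalized to unit variance. Estimate $\omega$ by substituting the head's output for $X$ and clipping to $[-R,R]$. Use zero when the head abstains.

If recovery fails with probability at most $\epsilon$, the squared error is at most

$$
\mathbb E(|\omega|-R)_+^2+\sqrt\epsilon\,\big(\mathbb E(|\omega|+R)^4\big)^{1/2}.
$$

Choosing $R$ and then $\epsilon$ in terms of $g$ makes this at most $1-g$. Proposition 3.2 now gives the lower bound on $\log(1/\tau(g))$ in Theorem 4.2. It also gives $\Lambda(g)\le C_g\sqrt V$ when $V\ge\frac14$.

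For $V<\frac14$, take $Z=X$ and use $I_0=-\frac14\sum_i\log(1-2V_i)\le V$. Finally, revealing $X$ with probability $g$ and a blank otherwise proves $\delta(g)\le g$.

**Step 2: a size that depends on the raw embedding.** Fix $\theta'<Q^{-1}(g)$. Let $T_M$ be $(\mu(X)+\theta'\sqrt V)_+$ rounded down to a multiple of $\log2$. The integer $\log_2M$ has variance $O(V)$, so $H(M)=O(\log V)$. Lemma 3.1(a) gives

$$
I(Z;E)\le\sqrt V\,\mathbb E(G-\theta')_++O(\log V)=\big(\psi(Q(\theta'))+o(1)\big)\sqrt V,
$$

where $\mathbb EG^2=1$ supplies uniform integrability.

**Step 3: its gain.** Take $b=R=\log V$. Outside $B$, the head succeeds whenever $G\ge\theta'+(\lambda+b)/\sqrt V$, and otherwise it succeeds or abstains. The squared error in estimating $\omega$ is therefore at most

$$
\mathbb E\big[\omega^2;\,G<\theta'+(\lambda+b)/\sqrt V\big]+\mathbb E(|\omega|-b)_+^2+e^{-b}\,\mathbb E(|\omega|+b)^2 .
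$$

The last two terms vanish, and $(\lambda+b)/\sqrt V\to0$ in probability because $\mathbb E\lambda=H(M)$.

Now $\sum_ih_i$ is a centered quadratic form in the standard Gaussian vector $(X,N)$, with operator norm at most one. The variable $\omega$ is a unit linear form in that vector. Resampling the $\omega$ coordinate thus changes $G$ by $O(V^{-1/2})$ in $L^2$, uniformly in $u$. The resampled version of $G$ is independent of $\omega$.

The first term consequently tends to $1-Q(\theta')<1-g$, uniformly in $u$. Letting $\theta'\uparrow Q^{-1}(g)$ proves $\Lambda(g)\le(\psi(g)+o(1))\sqrt V$. ∎

### B.3 Lower bounds in Theorem 4.1(a)

We weaken the expert view by an amount that is hard to detect. The head then keeps part of its gain, and this gain forces $I(Z;E)$ to fall at a definite rate. Since mutual information cannot fall below zero, its initial value must be large.

Fix a residual with gain $g$.

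**Step 1: a weaker expert view.** For $0\le t\le\frac14$, define a law $\mathbb P_t$ of $(X,E,Z)$ by the likelihood ratio

$$
L_t=\exp\Big(-t\sum_ih_i-\sum_ic_i(t,X_i)\Big),
$$

where

$$
c_i(t,x)=\log\mathbb E[e^{-th_i}\mid X_i=x]=\frac{t^2\rho_i^2\sigma_i^2x^2}{2(1-t\rho_i^2)}-\frac{t\rho_i^2+\log(1-t\rho_i^2)}2\ \ge0 .
$$

The law of $(X,Z)$ is unchanged, and $Z$ remains a residual. Under $\mathbb P_t$,

$$
E_i\mid X\sim\mathcal N\left(\frac{(1-t)\rho_iX_i}{1-t\rho_i^2},\ \frac{\sigma_i^2}{1-t\rho_i^2}\right).
$$

The signal-to-noise ratio is $\gamma_i(t)=\rho_i^2(1-t)^2/[\sigma_i^2(1-t\rho_i^2)]$, which decreases in $t$. With $w_i=V_i/\sigma_i^2$,

$$
-\gamma_i'(t)=2w_i(1+O(t)),\qquad \frac1{1+\gamma_i(t)}=\sigma_i^2(1+O(t)). \tag{1}
$$

All implied constants are absolute.

Define the normalized loss $\mathcal L(x,\tilde x)=V^{-1}\sum_iw_i(x_i-\tilde x_i)^2$. Let $\hat x(z,e)$ be the posterior mean under $\mathbb P_0$, and put $\widehat{\mathcal L}=\mathcal L(X,\hat x(Z,E))$. Gain $g$ implies $\mathbb E_0\widehat{\mathcal L}\le1-g$.

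**Step 2: an incremental inequality.** Let $f(t)$ be $I(Z;E)$ under $\mathbb P_t$, and fix $t'<t$. Put $\delta_i=\gamma_i(t')-\gamma_i(t)$ and $D_i=\sqrt{\delta_i}X_i+N_i'$, with fresh standard Gaussian noise. Observing the expert view at $t'$ is statistically equivalent to observing the view at $t$ together with $D$. Hence, under $\mathbb P_t$,

$$
f(t')-f(t)=I(Z;D\mid E)=I(X;D\mid E)-I(X;D\mid Z,E).
$$

By (1),

$$
I(X;D\mid E)=\frac12\sum_i\log\Big(1+\frac{\delta_i}{1+\gamma_i(t)}\Big)=(t-t')V(1+O(t)).
$$

Let $S$ be any finite-valued function of $(X,E,Z)$, and let $\tilde X$ be any function of $(Z,E,S)$. The noise in $D$ is independent of all these variables. Comparing the law of $D$ given $X$ with the unit-covariance Gaussian centered at $(\sqrt{\delta_i}\tilde X_i)_i$ gives

$$
I(X;D\mid Z,E)\le H(S)+I(X;D\mid Z,E,S)\le H(S)+\frac12\sum_i\delta_i\,\mathbb E_t(X_i-\tilde X_i)^2 .
$$

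Combining these bounds,

$$
f(t')-f(t)\ge(t-t')V\Big[1-Ct-(1+Ct)\,\mathbb E_t\mathcal L(X,\tilde X)\Big]-H(S). \tag{2}
$$

**Step 3: the bound for every spectrum.** Since $c_i\ge0$,

$$
\mathbb E_0L_t^2\le\prod_i\mathbb E\,e^{c_i(2t,X_i)}\le e^{Ct^2V}.
$$

Conditional expectation contracts $L^4$, so $\|X_i-\hat x_i\|_4\le2\|X_i-\rho_iE_i\|_4$ under $\mathbb P_0$. Minkowski's inequality then gives $\mathbb E_0\widehat{\mathcal L}^2\le C$. By Cauchy–Schwarz, whenever $t\sqrt V\le1$,

$$
\mathbb E_t\widehat{\mathcal L}\le1-g+Ct\sqrt V .
$$

Apply (2) with $t'=0$, constant $S$, $\tilde X=\hat x(Z,E)$ and $t=cg/\sqrt{\max(V,1)}$. For small enough $c$, the bracket is at least $g/2$. Since $f(t)\ge0$, we obtain $I(Z;E)\ge tVg/2$. This is the nonasymptotic lower bound.

**Step 4: bounded scores change slowly.** Let $V\to\infty$ and $t=u/\sqrt V$, with $u>0$ fixed. Under $\mathbb P_0$, the sum $\sum_ic_i(t,X_i)$ has mean $u^2/2+o(1)$ and variance $O(1/V)$. Thus $L_t\Rightarrow e^{-uG_0-u^2/2}$.

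Let $\varphi(X,E,Z)\in[0,1]$ satisfy $\mathbb E_0\varphi\ge g$. Put $\theta=Q^{-1}(g)$ and $\beta=e^{-u\theta-u^2/2}$. The pointwise inequality $L_t\varphi\ge\beta\varphi-(\beta-L_t)_+$ gives

$$
\mathbb E_t\varphi\ge\beta g-\mathbb E\big(\beta-e^{-uG_0-u^2/2}\big)_+-o(1)=Q(\theta+u)-o(1). \tag{3}
$$

**Step 5: one extra bit bounds the loss.** Squared loss is unbounded, so (3) does not apply to it directly. Under $\mathbb P_t$, consider also the expert-only estimate $\mathbb E_t[X\mid E]$, with loss $\mathcal L_0$. By (1), $\mathcal L_0$ has mean $1+O(t)$ and variance $O(1/V)$.

Let the bit $S$ record which of the two estimates has smaller loss, and let $\tilde X$ be that estimate. Then $H(S)\le\log2$. Applying (3) to $\varphi=1-\min(\widehat{\mathcal L},1)$ gives

$$
\mathbb E_t\mathcal L(X,\tilde X)\le\mathbb E_t\min(\widehat{\mathcal L},1)+\mathbb E_t|\mathcal L_0-1|\le1-Q(\theta+u)+o(1).
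$$

**Step 6: summation.** Fix $\eta>0$ and an integer $K$, and set $t_j=j\eta/\sqrt V$. By (2) and Step 5,

$$
f(t_{j-1})-f(t_j)\ge\eta\sqrt V\big(Q(\theta+j\eta)-o(1)\big),\qquad 1\le j\le K .
$$

Summing and using $f(t_K)\ge0$,

$$
\liminf\frac{I(Z;E)}{\sqrt V}\ge\eta\sum_{j=1}^KQ(\theta+j\eta).
$$

Let $K\to\infty$ and then $\eta\to0$. The right side tends to $\psi(g)$. ∎

### B.4 Lower bound in Theorem 4.1(b)

By adjusting $C$, we may assume that $V$ is large. Put $\bar V=\sum_i\rho_i^2$, $W_i=X_i-\rho_iE_i$, and $\Delta=\mathbb E[W\mid Z,E]$. Use the inner product

$$
\langle x,y\rangle_*=\bar V^{-1}\sum_i\rho_i^2x_iy_i/\sigma_i^2 .
$$

Gain $g$ implies $\bar g:=\mathbb E\|\Delta\|_*^2=\mathbb E\langle\Delta,W\rangle_*\ge g$.

**Step 1: a pointwise inequality.** The ratio $F_z(e+y)/F_z(e)$ is the posterior expectation of $k(X,e+y)/k(X,e)$. Jensen's inequality gives, simultaneously for all $y$,

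$$
\log F_Z(E+y)-\ell\ge\sum_i\frac{\rho_i\Delta_iy_i-\rho_i^2y_i^2/2}{\sigma_i^2}.
$$

Choose $y_i=t\rho_iW_i$ with $t=\bar V^{-3/4}$. The right side equals $\bar V^{1/4}\langle\Delta,W\rangle_*-\Pi$, where $\Pi\ge0$ and $\mathbb E\Pi\le\bar V^{-1/2}$.

**Step 2: the shift is hard to detect.** We have

$$
E_i+y_i=\rho_i(1+t\sigma_i^2)X_i+(1-t\rho_i^2)\sigma_iN_i .
$$

The relative entropy of the law of $(X,E+y)$ from that of $(X,E)$ is therefore at most $Ct^2\bar V$. Both variables are conditionally independent of $Z$ given $X$. By Pinsker's inequality, the laws of $(Z,E+y)$ and $(Z,E)$ are within $C\bar V^{-1/4}$ in total variation.

**Step 3: conclusion.** Let $b=\log\bar V$. Testing the event $\{\ell>b\}$ gives $(1-e^{-b})\mathbb P(\ell>b)\le\operatorname{tv}(Z;E)$. Hence the event

$$
\mathcal B=\{\log F_Z(E+y)>b\}\cup\{\ell<-b\}\cup\{\Pi>b\}
$$

has probability at most $\operatorname{tv}(Z;E)+C\bar V^{-1/4}$.

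Outside $\mathcal B$, Step 1 gives $\langle\Delta,W\rangle_*\le3b\bar V^{-1/4}$. On $\mathcal B$, use $\langle\Delta,W\rangle_*\le\frac12\|\Delta\|_*^2+\frac12\|W\|_*^2$. Since $\|W\|_*^2$ has mean one and variance at most $2/\bar V$,

$$
\bar g\le3b\bar V^{-1/4}+\tfrac12\bar g+\tfrac12\Big(\mathbb P(\mathcal B)+\sqrt{2/\bar V}\Big).
$$

Rearranging and using $V\le\bar V\le2V$ proves the claim. ∎

### B.5 The converse in Theorem 4.2

Let $Z$ have gain $g$, and write $\tau=\operatorname{mc}(Z;E)$. Since $I_0\ge1$ and $V_i=(1-\sigma_i^4)/2$, we have $V\ge(1-e^{-4})/2$. Theorem 4.1(a) gives $I(Z;E)\ge cg^2$, so $\tau>0$.

We use the orthonormal Hermite polynomials $H_\alpha$, the identity $\mathbb E[H_\alpha(E)\mid X]=\rho^\alpha H_\alpha(X)$, and Mehler's formulas

$$
k(x,e)=\sum_\alpha\rho^\alpha H_\alpha(x)H_\alpha(e),\qquad
\sum_\alpha r^\alpha H_\alpha(e)^2=\prod_i\frac{\exp\big(r_ie_i^2/(1+r_i)\big)}{\sqrt{1-r_i^2}} .
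$$

**Step 1: a spectral bound.** Fix $e$, and split the nonconstant terms of $k(X,e)$ according to whether $\rho^\alpha\ge\tau$. The first part is $\mathbb E[q(E)\mid X]$, where $q=\sum H_\alpha(e)H_\alpha$ runs over those indices. Its conditional expectation given $Z$ has norm at most $\tau\|q\|_2$. For the second part, use the contraction property of conditional expectation.

For $0<\varepsilon<1$ and $r_i=\rho_i^{2\varepsilon}$, this gives

$$
\chi(e)^2:=\mathbb E\big(F_Z(e)-1\big)^2\le2\sum_\alpha\min(\tau^2,\rho^{2\alpha})H_\alpha(e)^2\le2\tau^{2(1-\varepsilon)}\sum_\alpha r^\alpha H_\alpha(e)^2 .
$$

Also $I(Z;E)\le\mathbb E\log(1+\chi(E)^2)\le\mathbb E\chi(E)$. Evaluating the Gaussian integral,

$$
cg^2\le\tau^{1-\varepsilon}\prod_i(1-r_i^2)^{-1/4}(1+r_i)^{1/2}. \tag{4}
$$

**Step 2: strongly shared views.** For $\varepsilon\le\frac12$, we have $1-r_i^2\ge2\varepsilon\sigma_i^2$. Thus (4) yields

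$$
(1-\varepsilon)\log(1/\tau)\le I_0/2+(d/4)\log(2/\varepsilon)+C_g .
$$

Taking $\varepsilon=1/(2+I_0/d)$ proves the second bound in the minimum.

**Step 3: few weak directions.** With $\varepsilon=\frac34$, inequality (4) gives

$$
\log(1/\tau)\le2I_0+2\sum_i\rho_i^{3/2}+C_g .
$$

Let $n(r)=\#\{i:\rho_i\ge r\}$, and let $A$ be a large constant depending on $g$. If $n(r)\le AI_0/r$ for all $r\in(0,1)$, then

$$
\sum_i\rho_i^{3/2}=\int_0^1\tfrac32\sqrt r\,n(r)\,dr\le3AI_0,
$$

and we are done. Otherwise fix $r$ with $n=n(r)>AI_0/r$. Let $\bar X$ collect these $n$ coordinates.

**Step 4: two posterior samples.** Let $X'$ be a conditionally independent copy of $X$ given $(Z,E)$, and put $O=\langle\bar X,\bar X'\rangle/n$. Then $\mathbb EO\ge g$ and $\mathbb EO^2\le3$. Cauchy–Schwarz gives $\mathbb P(O\ge g/2)\ge g^2/12$.

Let $\widetilde{\mathbb P}$ be the law under which $X,X'$ are conditionally independent copies given $Z$ alone. The relative entropy between the two laws of $(Z,X,X')$ is

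$$
I(X;X'\mid Z)\le I(X;E\mid Z)\le I_0 .
$$

Data processing to the event $\{O\ge g/2\}$ gives $\widetilde{\mathbb P}(O\ge g/2)\ge e^{-bI_0}$, with $b=24/g^2$.

**Step 5: a moment comparison.** This step follows the moment method for designs (Delsarte et al., 1977). Every centered polynomial $p(\bar X)$ of degree at most $J$ equals $\mathbb E[q(E)\mid X]$ for some centered $q$ with $\|q\|_2\le r^{-J}\|p\|_2$. Hence $\|\mathbb E[p\mid Z]\|_2\le\tau r^{-J}\|p\|_2$.

Apply this to the centered entries of $\bar X^{\otimes J}$. For even $J\le n$,

$$
(g/2)^Je^{-bI_0}\le\widetilde{\mathbb E}\,O^J=n^{-J}\,\mathbb E\big|\mathbb E[\bar X^{\otimes J}\mid Z]\big|^2\le(2J/n)^{J/2}+\tau^2(3/r^2)^J. \tag{5}
$$

We used $|\mathbb E\bar X^{\otimes J}|^2=(J-1)!!\,\mathbb E|\bar X|^J\le(2Jn)^{J/2}$ and $\mathbb E|\bar X|^{2J}\le(3n)^J$.

Put $y=n/I_0>A/r$, and let $J$ be the smallest even integer at least $4(b+1)I_0/\log y$. For large $A$, we have $J\le3I_0\le n$ and $(2J/n)^{1/2}\le(g/2)y^{-1/4}$. The first term on the right of (5) is then at most half the left side. Therefore

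$$
\tau^2\ge\tfrac12(gr^2/6)^Je^{-bI_0}.
$$

Since $1/r\le y\le d$, we have $J\log(1/r)\le4(b+1)I_0+2\log d$. This proves $\log(1/\tau)\le C_g(I_0+\log d)$. ∎

### B.6 Exact recovery

*Proof of Theorem 4.3.* **Step 1: lower bound.** We use an information-spectrum argument in the manner of Verdú and Han (1994). Given a residual, set $T=-\log P_{X\mid Z}(\{X\})$. This variable is generated from $X$. Retaining a single atom in the definition of $F_Z$ gives $\ell\ge\iota-T$. Thus

$$
I(Z;E)\ge\mathbb E(\iota-T)_+-1 .
$$

For a head $\hat x$, put $p(z,e)=P_{X\mid Z=z}(\{\hat x(z,e)\})\,k(\hat x(z,e),e)$. Then

$$
\mathbb P(\hat x=X,\ \iota-T<-b)=\int p\,\mathbf 1\{p<e^{-b}\}\,d(P_Z\otimes P_E)\le e^{-b}.
$$

So $T-b$ is feasible for $\Gamma(g-e^{-b})$, and its objective is at most $I(Z;E)+b+1$.

**Step 2: upper bound.** Let $T$ be feasible for $\Gamma(g+3e^{-b})$. Put

$$
K=(I_0+1)e^b,\qquad n_0=2K+2,\qquad a=\log n_0+2b .
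$$

Set $M=0$ if $T>K$. Otherwise let $T_M$ be $(T-a)_+$ rounded down to a multiple of $\log2$. The size $M$ takes at most $n_0$ values.

Each of the events $\{\iota>K\}$, $\{\lambda>\log n_0+b\}$ and $B$ has probability at most $e^{-b}$. Outside them, $\iota\ge T$ implies that $M=1$ or $\iota\ge T_M+\lambda+b$. Recovery therefore succeeds with probability at least $g$. Finally, Lemma 3.1(a) gives

$$
I(Z;E)\le\mathbb E(\iota-T)_++a+\log n_0+2\log2 .\qquad ∎
$$

*Proof of Corollary 4.4.* Take $b=\log n$ in Theorem 4.3, and write $\iota_n$ for the information density of the $n$ copies. If $v=0$, the choice $T=\iota_n$ is admissible and $\Gamma=0$.

Suppose $v>0$, and put $G_n=(\iota_n-\mathbb E[\iota_n\mid X^n])/\sqrt{nv}$. By the law of large numbers and Lindeberg's theorem, the conditional law of $G_n$ given $X^n$ converges in probability to the standard Gaussian law. Since $\mathbb EG_n^2=1$, its Kolmogorov and $1$-Wasserstein distances from that law tend to zero in mean.

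For admissible $T$, the variable $\Theta=(T-\mathbb E[\iota_n\mid X^n])/\sqrt{nv}$ is conditionally independent of $G_n$ given $X^n$. Uniformly in $T$,

$$
\mathbb P(\iota_n\ge T)=\mathbb EQ(\Theta)+o(1),\qquad
\frac{\mathbb E(\iota_n-T)_+}{\sqrt{nv}}=\mathbb E\psi(Q(\Theta))+o(1).
$$

Convexity of $\psi$ gives the lower bound. Constant $\Theta$ gives the matching upper bound. ∎

### B.7 Arbitrary losses

*Proof of Theorem 4.5.* **Step 1: one copy.** For $n=1$, a residual induces a law of posteriors on the probability simplex, with mean $P_X$, and every such law arises. These laws form a weakly compact set. Both risk and $I(Z;E)$ are integrals of continuous functions of the posterior. Thus $R_{\rm ind}$ is attained, and $\Lambda_1^L(R)>0$ for $R<R_{\rm ind}$.

Applying an optimal independent residual to each copy proves the first assertion. For $R>R_{\rm full}$, Proposition 3.2 gives $\Lambda_n^L(R)=O(\sqrt n)$.

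**Step 2: a hybrid argument.** Let $Z$ have risk at most $R$. Fix $\eta\in(0,1)$ and put $s=\eta/\sqrt n$. Form $\tilde E_i$ by replacing $E_i$, independently with probability $s$, by a fresh sample from $P_E$. Define

$$
U_i=(Z,\tilde E_1,\dots,\tilde E_{i-1},E_{i+1},\dots,E_n).
$$

Convexity of relative entropy gives $I(U_i;\tilde E_i)\le(1-s)I(U_i;E_i)$. The expert coordinates remain independent as we replace them one at a time. By the chain rule,

$$
I(Z;E^n)-I(Z;\tilde E^n)=\sum_i\big[I(U_i;E_i)-I(U_i;\tilde E_i)\big]\ge s\sum_iI(U_i;E_i). \tag{6}
$$

**Step 3: reduction to one copy.** Let $\kappa=\chi^2(P_X\otimes P_E\,\|\,P_{XE})$, which is finite by full support. Replacing any set of coordinates changes the law of $(Z,X^n,E^n)$ by relative entropy at most $ns^2\kappa$. It therefore changes that law by at most $\eta\sqrt\kappa$ in total variation. The original head for coordinate $i$, applied to $(U_i,E_i)$, loses at most this much in risk.

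Let $J$ be an independent uniform index. Then $(J,U_J)$ is a residual for the single pair $(X_J,E_J)$, with risk at most $R+\eta\sqrt\kappa$. By (6), its mutual information with $E_J$ is at most $I(Z;E^n)/(\eta\sqrt n)$. Hence

$$
\Lambda_n^L(R)\ge\eta\sqrt n\,\Lambda_1^L\big(R+\eta\sqrt\kappa\big).
$$

If $R<R_{\rm ind}$, choose $\eta$ so that $R+\eta\sqrt\kappa<R_{\rm ind}$. Step 1 shows that the right side is a positive multiple of $\sqrt n$. ∎
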